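# Complete loss of equivalence between ℓ₀-regularized and k-sparse least squares: complex versus real data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least squares regularized with the ℓ₀-norm solves the k-sparsity constrained problem only at certain levels k. Two trivial levels, those of the zero vector and of the exact fit, are always among them. We ask whether the choice of the matrix can guarantee any other level. For matrices of full column rank the answer depends on the field of the data. Unless the columns split into mutually orthogonal groups, there is an open set of complex data for which every nontrivial level is lost. In contrast, if the columns are real with equal positive correlations, real data never lose two consecutive levels. For every real matrix of full column rank we also find real data that obey a weaker form of the loss, with an optimal bound on the smallest critical parameter. The dichotomy carries over to underdetermined matrices at sparsity levels below a coherence threshold. The complex result rests on a strict form of the complex plank theorem.

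**Keywords:** ℓ₀-regularization; k-sparsity constraint; global minimizers; critical parameters; complex data; plank theorems.

## 1 Introduction

Sparse models are fitted to real data and to complex data by the same two optimization problems. Let $\mathbb K\in\{\mathbb R,\mathbb C\}$, let $A\in\mathbb K^{M\times N}$ and let $d$ be in the range of $A$. With $\|u\|_0$ the number of nonzero entries of $u\in\mathbb K^N$, they are

- the constrained problem
$$(\mathcal C_k)\qquad c_k:=\min\{\|Au-d\|^2 : \|u\|_0\le k\};$$
- the regularized problem
$$(\mathcal R_\beta)\qquad \min_u\ \|Au-d\|^2+\beta\|u\|_0,\qquad \beta>0 .$$

Let $L$ be the least $k$ with $c_k=0$. Nikolova [1] showed that the solutions of $(\mathcal R_\beta)$, as $\beta$ varies, are the solutions of $(\mathcal C_k)$ for $k$ in the *effective index set*
$$E(d):=\{\|\hat u\|_0 : \hat u \text{ is a global minimizer of } (\mathcal R_\beta) \text{ for some }\beta>0\},$$
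denoted there by $\mathrm J\cup\mathrm J^{\mathrm E}$. This set contains $0$ and $L$, so a partial equivalence always holds. But these two levels give only the zero vector and an exact fit.

*The goal of this work is to decide which matrices guarantee any further level.* Orthogonal columns guarantee all levels. For correlated columns the answer turns out to depend on $\mathbb K$, although [1, section 8] anticipates no inherent difficulty in passing to complex entries.

Except in Corollary 1 and section 6, we assume:

**H1.** *The matrix $A$ is $N\times N$ and invertible.*

A matrix of full column rank reduces to this case, since the part of the data orthogonal to its range adds a constant to both objectives. Repeating a column gives $M<N$, as in [1], without changing the values $c_k$.

**Definition 1.** The *steps* of $d$ are the differences between consecutive elements of $E(d)$. The data are *full* if $L=N$. The equivalence is *completely lost* if $E(d)=\{0,N\}$. The *blocks* of a family of vectors are the connected components of the graph in which two vectors are joined when they are not orthogonal. The blocks of $A$ are those of its columns.

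A generic matrix has one block.

### 1.1 A brief tour of earlier results

The set $E(d)$ is described through the values $c_k$ by Nikolova [1] and by Soussen, Idier, Duan and Brie [2]. Both works show that levels can be skipped.

The closest result comes from convex geometry. Building on Ball's complex plank theorem [3] and on Ortega-Moreno's proof of it [4], Glazyrin, Karasev and Polyanskii [5, Corollary 1.8 and Remark 2.2] found, for any $N$ vectors in $\mathbb C^N$, a unit vector at distance at least $\sqrt{1-k/N}$ from the span of any $k$ of them. In our notation,
$$c_k\ge(1-k/N)\,\|d\|^2\qquad\text{for all }k.\tag{1}$$
This does not decide our question, because a level with equality in (1) is effective. For an orthogonal matrix, (1) holds with equality everywhere and no level is lost. Ties can also persist with one block (Example 1).

Over $\mathbb R$, the zone theorem of Jiang and Polyanskii [6], reproved for equal widths by Ortega-Moreno and by Zhao [7], gives unit data with $c_{N-1}\ge\sin^2\frac{\pi}{2N}$. For all levels at once, [5, Theorem 1.14 and Remark 4.2] gives $c_k\ge\sin^2\frac{N-k}{eN}$.

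### 1.2 Main contributions

The first five items assume H1.

- Inequality (1) can be made strict at all intermediate levels if and only if $A$ has one block (Theorems 1 and 2). The equivalence is then completely lost on an open set of complex data.
- The least number of steps of full complex data equals the number of blocks (Theorem 2).
- For real columns with equal positive correlations, the effective sets of full real data are exactly the sets from $0$ to $N$ with steps of length 1 or 2 (Theorem 3). Thus a matrix with one block, arbitrarily close to the identity, needs $\lceil N/2\rceil$ steps for real data and only one for complex data.
- The length 2 is optimal among real matrices with nonorthogonal columns. The number $\lceil N/2\rceil$ is optimal among well-conditioned real matrices whose inverse Gram matrix has no zero entry (Proposition 1).
- Every real matrix has real unit data with $c_k\ge(1-k/N)^2$ for all $k$, and with smallest critical parameter at least $\sin^2\frac{\pi}{2N}$. The latter constant is optimal (Theorem 4).
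- For any matrix of coherence $\mu$, the dichotomy holds on supports of size less than $1+1/(4\mu)$ (Theorem 5).

### 1.3 Paper overview

Section 2 gives tools for computing $E(d)$. Complex data are treated in section 3 and real data in section 4. Section 5 concerns the critical parameters, and section 6 underdetermined matrices. Conclusions are in section 7. The proofs of the lemmas are in the appendices.

### 1.4 Notation

Inner products are linear in the first argument, and $[n]:=\{1,\dots,n\}$. The columns of $A$ are $a_i$, and $G:=A^*A$. The span of $\{a_i\}_{i\in S}$ is $V_S$, with orthogonal projector $\Pi_S$.

Under H1 the dual vectors $w_i$ are defined by $(A^{-1}x)_i=\langle x,w_i\rangle$. They have the same blocks as the columns, since $G$ and $G^{-1}$ are block diagonal together. Moreover,
$$V_S=\{x:\langle x,w_j\rangle=0\ \ \forall j\notin S\},\qquad c_k=\|d\|^2-\max_{|S|=k}\|\Pi_Sd\|^2.\tag{2}$$
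For $\sigma\subset[N]$, the *reduced matrix* $A/\sigma$ consists of the projections of $a_j$, $j\notin\sigma$, onto $V_\sigma^\perp$. Its inverse Gram matrix is the principal submatrix of $G^{-1}$ indexed by $[N]\setminus\sigma$.

## 2 On the effective index set

The first lemma restates the description of $E(d)$ in [1, 2]. It holds over both fields and does not need H1.

**Lemma 1.** *One has $k\in E(d)$ if and only if $k\le L$ and $(k,c_k)$ lies on the greatest convex minorant of $(c_j)_{j=0}^L$. Consecutive elements $k<k'$ of $E(d)$ are both optimal for $\beta=(c_k-c_{k'})/(k'-k)$.*

We call this $\beta$ the *critical parameter* of the step. By (2), the equivalence is completely lost for $d\ne0$ if and only if
$$\|\Pi_Sd\|^2<\frac{|S|}{N}\,\|d\|^2\qquad\text{whenever }\varnothing\ne S\ne[N].\tag{3}$$

Data can be assembled in two ways.

**Lemma 2.** *Let H1 hold, and decompose $d$ along the blocks of $A$. List the steps of all components by nonincreasing critical parameter, keeping their order within each block. Every partial sum of this list belongs to $E(d)$. If different blocks share no critical parameter, $E(d)$ has no other element.*

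**Lemma 3.** *Let H1 hold. Let $A^{-1}d_1$ have support $\sigma$ of size $s$, with $E(d_1)=\{0,s\}$. Let $d_2\in V_\sigma^\perp$ be full for $A/\sigma$, with effective set $E_2$. For small $\varepsilon>0$, the data $d_1+\varepsilon d_2$ are full and have effective set $\{0\}\cup(s+E_2)$.*

## 3 Complete loss of equivalence for complex data

### 3.1 A strict plank inequality

The next theorem allows linearly dependent vectors. The spaces $V_S$ are then defined by the first formula in (2).

**Theorem 1.** *Let $w_1,\dots,w_n$ be nonzero vectors that span a complex inner product space and form one block. There is a vector $d\neq0$ such that*
$$\|\Pi_Sd\|^2<\frac{|S|}{n}\,\|d\|^2\qquad\text{whenever }\varnothing\ne S\ne[n].$$

The first part of the proof is the argument of [4, 5], arranged to expose its equality case. The second uses Bang's choice of signs [8]. The third combines them to remove all ties at once.

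*Proof.* **(i) The weak inequality.** Let $x$ maximize $\prod_j|\langle x,w_j\rangle|$ on the sphere $\|x\|^2=n$. Rescale the $w_j$ so that $\langle x,w_j\rangle=1$. This changes neither the spaces $V_S$ nor the blocks. The Lagrange condition then reads $x=\sum_jw_j$.

Fix $S\neq\varnothing$ and put $p:=\Pi_Sx$ and $p_j:=\langle p,w_j\rangle$, so that $p_j=0$ for $j\notin S$. For $|z|=1$, the point $x+(z-1)p$ lies on the same sphere. Hence
$$Q(z):=\prod_{j\in S}\bigl(1+(z-1)p_j\bigr)$$
satisfies $|Q|\le1$ on the unit circle, and $Q(1)=1$. Also
$$Q'(1)=\sum_jp_j=\langle p,x\rangle=\|p\|^2 .$$
Bernstein's inequality [9] states that a polynomial of degree at most $k$ obeys $\max|Q'|\le k\max|Q|$ on the unit circle, with equality only for multiples of $z^k$. Therefore $\|\Pi_Sx\|^2\le|S|$.

Call $S$ *tight* if equality holds. In that case $Q(z)=z^{|S|}$, so every factor of $Q$ vanishes at $0$. Thus, for tight $S$,
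$$\langle\Pi_Sx,w_j\rangle=1\ \ (j\in S),\qquad \langle\Pi_Sx,w_j\rangle=0\ \ (j\notin S).\tag{4}$$
The set $[n]$ is tight.

**(ii) A strict inequality with other weights.** Consider the expressions $\sum_{i\in S}\pm t_i\langle w_i,w_j\rangle$, for all $S$, all $j$ and all choices of signs. Choose $t\in\mathbb R^n$ at which none of them vanishes, except those that vanish identically. This excludes only finitely many proper subspaces. Next, change the signs of the $t_i$ so that
$$y:=\sum_it_iw_i$$
has the largest possible norm. Put $\gamma_i:=t_i\operatorname{Re}\langle w_i,y\rangle$ and $y_S:=\sum_{i\in S}t_iw_i$. From $\|y-2y_S\|\le\|y\|$ we get
$$\|y_S\|^2\le\operatorname{Re}\langle y_S,y\rangle=\sum_{i\in S}\gamma_i .$$

Let $\varnothing\ne S\ne[n]$. As $w_j\perp V_S$ for $j\notin S$, we have $\Pi_Sy=\Pi_Sy_S$. Since there is one block, some $w_j$ with $j\notin S$ is not orthogonal to some $w_i$ with $i\in S$. The choice of $t$ gives $\langle y_S,w_j\rangle\ne0$, so $y_S\notin V_S$. Consequently
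$$\|\Pi_Sy\|^2<\sum_{i\in S}\gamma_i,\qquad\text{while}\qquad\|y\|^2=\sum_{i=1}^n\gamma_i .\tag{5}$$

**(iii) Removing the ties.** With $\mathrm i$ the imaginary unit, set
$$d_\varepsilon:=x+\mathrm i\,\varepsilon y-\frac{\varepsilon^2}{2}\sum_j\gamma_jw_j .$$
Let $S$ be tight. By (4), the number $\langle\Pi_Sx,y\rangle=\sum_{j\in S}t_j$ is real, so the expansion of $\|\Pi_Sd_\varepsilon\|^2$ has no term of order $\varepsilon$. Using (4) again,
$$\|\Pi_Sd_\varepsilon\|^2=|S|+\varepsilon^2\Bigl(\|\Pi_Sy\|^2-\sum_{j\in S}\gamma_j\Bigr)+O(\varepsilon^3).$$
By (5), the bracket vanishes for $S=[n]$ and is negative for every other tight set. Hence $\|d_\varepsilon\|^2=n+O(\varepsilon^3)$, and the required inequality holds for the proper tight sets when $\varepsilon>0$ is small. For the sets that are not tight, it holds by continuity. □

**Example 1.** Let $N=4$ and $G=I+\mathbb 1\mathbb 1^{\mathrm T}$, and write $x=Au$. By the arithmetic–geometric mean inequality, the maximizers in part (i) are the $u$ with unimodular entries of sum zero. Four such numbers always form two opposite pairs, and each pair is a tight set. So level 2 is effective at *every* maximizer, and the point constructed in [5] does not suffice. ◇

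### 3.2 The exact number of steps

**Theorem 2.** *Let H1 hold, with $\mathbb K=\mathbb C$, and let $A$ have blocks of sizes $N_1,\dots,N_q$.*

(a) *All full data have at least $q$ steps, and no data have a step longer than $\max_iN_i$.*

(b) *There is a nonempty open set of full data whose steps are exactly $N_1,\dots,N_q$.*

*In particular, the equivalence is completely lost for some data if and only if $q=1$.*

*Proof.* (a) Every block contributes at least one step when $d$ is full, and its steps have length at most $N_i$. Apply Lemma 2.

(b) Apply Theorem 1 to the dual vectors of each block. By (3), this gives a component with the single step $N_i$. Scale the components so that their critical parameters decrease strictly with $i$, and apply Lemma 2. All the conditions used are strict inequalities between continuous functions of $d$. □

*Discussion on Theorem 2.* The size of the correlations plays no role. However weak they are, once they connect the columns there are complex data for which $(\mathcal R_\beta)$ returns only $0$ or $A^{-1}d$, whatever $\beta$ is.

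The same holds for penalties $\|Du\|_0$, the other extension proposed in [1].

**Corollary 1.** *Let $A$ have full column rank. Let $D$ have $n$ rows, none zero, and suppose that the graph of the nonzero entries of $DG^{-1}D^*$ is connected. There are complex data such that, for every $\beta>0$, every global minimizer of $\|Au-d\|^2+\beta\|Du\|_0$ has $\|Du\|_0\in\{0,n\}$.*

*Proof.* Write $(Du)_i=\langle Au,w_i\rangle$ with $w_i$ in the range of $A$. These vectors form one block. Take $d$ in their span from Theorem 1. If $\|Du\|_0=k$ with $0<k<n$, the objective exceeds
$$(1-k/n)\|d\|^2+\beta k\ \ge\ \min\{\|d\|^2,\beta n\}.$$
Either $u=0$ or the exact fit has objective at most this minimum. □

For example, the corollary covers the Potts model on every connected graph.

## 4 Equivalence relations for real data

### 4.1 A matrix that never loses two consecutive levels

We call a real matrix *equicorrelated* if, up to a scaling of its columns,
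$$G=I+\tfrac1m\mathbb 1\mathbb 1^{\mathrm T},\qquad m>0.\tag{6}$$
Any two columns then have correlation $1/(m+1)$, so there is one block.

**Lemma 4.** *If $A$ is equicorrelated, every step of real data has length at most 2.*

**Theorem 3.** *Let H1 hold and let $A$ be equicorrelated. A subset of $\{0,\dots,N\}$ is the effective set of full real data if and only if it contains $0$ and $N$ and its consecutive elements differ by at most 2. In particular, the least number of steps of full real data is $\lceil N/2\rceil$.*

*Proof.* Necessity is Lemma 4. For sufficiency, note that $d_1=a_1$ has effective set $\{0,1\}$. For $d_1=a_1-a_2$, (6) gives $A^{\mathrm T}d_1=(1,-1,0,\dots,0)^{\mathrm T}$. Hence
$$c_0=2,\qquad c_1=2-\frac m{m+1}>1,\qquad c_2=0,$$
and the effective set is $\{0,2\}$. Since $G^{-1}=I-\mathbb 1\mathbb 1^{\mathrm T}/(m+N)$, the matrix $A/\sigma$ again satisfies (6), with $m+|\sigma|$ in place of $m$. Lemma 3 and induction on $N$ give every sequence of steps 1 and 2. □

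**Example 2.** Take $N=3$ and $m=1$. The real data with $A^{\mathrm T}d=(1,1,-1)$ have $(c_k)=(\frac{11}4,\frac94,\frac34,0)$ and $E(d)=\{0,2,3\}$. The complex data for which $A^{\mathrm T}d$ lists the cube roots of unity have $(c_k)=(3,\frac52,\frac43,0)$ and $E(d)=\{0,3\}$. ◇

*Discussion on Theorem 3.* For a real matrix, complex data amount to two real data vectors fitted with a common support. So one real channel retains at least every other level here, whereas two channels can lose all the intermediate levels.

### 4.2 The extreme cases

**Proposition 1.** *Let H1 hold, with $\mathbb K=\mathbb R$.*

(a) *If $G$ is not diagonal, some data have a step of length at least 2.*

(b) *If $G^{-1}$ has no zero entry and $G$ has condition number less than $3+2\sqrt2$, some full data have at most $\lceil N/2\rceil$ steps.*

(c) *If $A$ has one block and $G^{-1}$ is entrywise nonnegative after a change of signs of the columns, the equivalence is completely lost for some real data.*

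*Proof.* (a) Normalize the columns, and change a sign so that $g:=G_{ij}>0$ for some $i\ne j$. Let $A^{\mathrm T}d$ have entries $1$ at $i$, $-1$ at $j$ and $0$ elsewhere. Then $c_0-c_1=1$ and $c_0-c_2\ge2/(1-g)>2$. So level 1 is skipped.

(b) The case $N=1$ is trivial. Otherwise $G$ is not diagonal. Choose $i\ne j$ with $G_{ij}>0$, after a change of sign, and put $d_1:=a_i/\|a_i\|-a_j/\|a_j\|$. Its squared cosine with $a_i$, and with $a_j$, is less than $1/2$.

Wielandt's inequality [10] says that for $x\perp y$ the cosine between $Ax$ and $Ay$ is at most $(\kappa-1)/(\kappa+1)$ in absolute value, where $\kappa$ is the condition number of $G$. This bound is less than $1/\sqrt2$, and it applies to $d_1$ and every other column. Hence $c_1>c_0/2$ and $E(d_1)=\{0,2\}$. Both hypotheses pass to principal submatrices of $G^{-1}$, so Lemma 3 and induction finish the proof.

(c) We may assume that all $\langle w_i,w_j\rangle\ge0$. Maximize $\prod_j\langle x,w_j\rangle$ over the part of the sphere $\|x\|^2=N$ where all factors are positive. After a positive rescaling, $\langle x,w_j\rangle=1$ and $x=\sum_jw_j$. For $\varnothing\ne S\ne[N]$, connectedness gives
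$$\|\Pi_Sx\|^2\le\Bigl\|\sum_{i\in S}w_i\Bigr\|^2<\Bigl\langle\sum_{i\in S}w_i,\,x\Bigr\rangle=|S| ,$$
which is (3). □

Equicorrelated matrices attain the bound in (a). For large $m$ they satisfy the hypotheses of (b) and attain that bound too.

## 5 On the critical parameter values for real data

For full data, the smallest critical parameter is
$$\beta_{\min}(d)=\min_{k<N}\frac{c_k}{N-k}\le\frac{\|d\|^2}{N}.$$
Below it, $(\mathcal R_\beta)$ returns only the exact fit. By (1), complex data attain the upper bound for every matrix. We now determine what can be guaranteed over $\mathbb R$.

**Lemma 5.** *Let $1\le k<N$ and $t:=N-k$. Let $Q$ be a real polynomial of degree at most $k$, and suppose that $p(\theta):=\sin^N\theta\;Q(\cot\theta)$ satisfies $|p|\le1$ on $(0,\pi)$. If $|p(\theta_0)|=1$ with $0<\theta_0\le\pi/2$, then*
$$\sin\theta_0\ge t/N\qquad\text{and}\qquad\sin^2\theta_0\ge t\sin^2\tfrac{\pi}{2N}.$$

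**Theorem 4.** *Let H1 hold, with $\mathbb K=\mathbb R$ and $N\ge2$.*

(a) *There are full unit data with*
$$c_k\ge(1-k/N)^2\quad\text{for all }k\le N,\qquad\text{and}\qquad\beta_{\min}\ge\sin^2\tfrac\pi{2N}.$$

(b) *If $t<N$ divides $N$ and $\delta>0$, some invertible real matrix has $c_{N-t}\le\sin^2\frac{\pi t}{2N}+\delta$ for all real unit data.*

*Proof.* (a) Let $d$ maximize $|P(x)|$ on the unit sphere, where $P(x):=\prod_j\langle x,w_j\rangle$. Normalize $P$ so that this maximum is 1. Since $P(d)\neq0$, the data are full.

Let $|S|=k$ with $1\le k<N$. Write $d=\cos\theta_0\,v+\sin\theta_0\,v'$, with unit vectors $v\in V_S$ and $v'\perp V_S$ and with $0<\theta_0\le\pi/2$. The distance from $d$ to $V_S$ is $\sin\theta_0$. At least $N-k$ factors of $P$ vanish at $v$. Therefore $p(\theta):=P(\cos\theta\,v+\sin\theta\,v')$ has the form required in Lemma 5, which gives both bounds at level $k$. Level $0$ follows from $N\sin^2\frac\pi{2N}\le1$.

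(b) Take $t$ mutually orthogonal planes in $\mathbb R^N$. In each, take unit vectors along $N/t$ equally spaced lines. For any $d$, each plane contains one of these vectors whose inner product with $d$ is, in absolute value, at most $\sin\frac{\pi t}{2N}$ times the norm of the component of $d$ in that plane. The $t$ selected vectors are orthonormal. So a unit $d$ has a projection of squared norm at most $\sin^2\frac{\pi t}{2N}$ on their span.

Perturb the $N$ vectors slightly into a basis $(w_j)$, and let $A$ be its dual basis. The finitely many projectors just used change arbitrarily little. Since $V_S^\perp=\operatorname{span}\{w_j:j\notin S\}$, the claim follows. □

*Discussion on Theorem 4.* By (b) with $t=1$, the constant $\sin^2\frac\pi{2N}$ in (a) is optimal. The bound on $c_k$ replaces the angle $(N-k)/(eN)$ of [5] by $\arcsin(1-k/N)$. It is optimal up to the factor $\pi^2/4$ when $N-k$ divides $N$.

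For $N\ge3$ one has $\sin^2\frac\pi{2N}<1/N$. The bound in (b) survives small perturbations of $A$, up to a small increase of $\delta$. So there is a nonempty *open* set of real matrices for which real data never lose the equivalence completely.

## 6 Underdetermined matrices

Here $M$ and $N$ are arbitrary. The columns have unit norm and $\mu:=\max_{i\ne j}|\langle a_i,a_j\rangle|$. Let $\sigma\subset[N]$ satisfy
$$4(|\sigma|-1)\mu<1.\tag{7}$$
The submatrix $A_\sigma$ then has full column rank. The following lemma uses a coherence argument of the kind in [11].

**Lemma 6.** *Let (7) hold and let $d=Au^{\mathrm o}$, where $u^{\mathrm o}$ has support $\sigma$. For $k<|\sigma|$, every solution of $(\mathcal C_k)$ is supported in $\sigma$.*

**Theorem 5.** *Let (7) hold.*

(a) *If $A_\sigma$ has one block, there is a nonempty open set of complex data in the range of $A$ for which none of the levels $1,\dots,|\sigma|-1$ is effective.*

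(b) *If $A$ is real and $A_\sigma$ is equicorrelated, all real data $Au^{\mathrm o}$ with $\operatorname{supp}u^{\mathrm o}=\sigma$ have steps of length at most 2.*

*Proof.* For data as in Lemma 6, the values $c_0,\dots,c_{|\sigma|}$ are the same for $A$ and for $A_\sigma$. Thus (b) follows from Lemma 4.

For (a), Theorem 2 gives such data for which the points $(k,c_k)$, $0<k<|\sigma|$, lie strictly above the chord joining levels $0$ and $|\sigma|$. This property persists nearby, since every $c_k$ is continuous in $d$. □

**Corollary 2.** *Let H1 and (6) hold with $m+1>4(N-1)$. Each of the $2^{N-1}$ subsets of $\{0,\dots,N\}$ containing $0$ and $N$ is the effective set of full complex data.*

*Proof.* After normalization, (7) holds for every support of $A$ and of each reduced matrix. Theorem 2 and Lemma 6 therefore give a first step of any prescribed length. Apply Lemma 3 and induction. □

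For the same matrix, real data produce only a Fibonacci number of effective sets, by Theorem 3.

## 7 Conclusions and future directions

For invertible matrices and complex data, the only levels that can be guaranteed come from an orthogonal splitting of the columns. For real data, correlated columns can guarantee every other level. Three questions remain open here.

- Does the bound $\lceil N/2\rceil$ of Proposition 1(b) hold for all real matrices with one block?
- How large can the least number of steps be on an open set of real matrices? We have shown only that it can exceed one.
- What replaces Theorem 2 for underdetermined matrices beyond the threshold (7)?

## A Proofs for the effective index set, section 2

**Proof of Lemma 1.** The optimal value of $(\mathcal R_\beta)$ is $\min_j(c_j+\beta j)$. The level of any global minimizer attains this minimum. Conversely, if $k$ attains it, every solution of $(\mathcal C_k)$ minimizes $(\mathcal R_\beta)$ and has exactly $k$ nonzero entries. No $k>L$ attains the minimum.

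So $k\in E(d)$ means that $k\le L$ and that the points $(j,c_j)$ have a supporting line of negative slope at $(k,c_k)$. The convex minorant is strictly decreasing on $[0,L]$, and it is affine between consecutive contact points. Both claims follow. □

**Proof of Lemma 2.** The objective of $(\mathcal R_\beta)$ is a sum of independent objectives, one for each block. Fix an initial part of the list, and let $\beta$ be the critical parameter of its last step. In every block, the steps already taken have critical parameters at least $\beta$, and the others at most $\beta$. The level reached is therefore optimal in every block, so the partial sum is effective.

If the blocks share no critical parameter, then for each $\beta$ at most one block has several optimal levels. All resulting totals are partial sums of the list. □

**Proof of Lemma 3.** If $S\not\supseteq\sigma$, then $d_1$ is at positive distance from $V_S$. Hence, for small $\varepsilon$ and $k\ge s$, all optimal supports contain $\sigma$. Thus $c_k=\varepsilon^2c'_{k-s}$, where $c'$ denotes the optimal values for $(A/\sigma,d_2)$. In particular the data are full.

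For $k\le s$, the values $c_k$ converge to those of $d_1$. The levels $0<k<s$ therefore stay strictly above the chord from $0$ to $s$. The slope of this chord tends to $-\|d_1\|^2/s$, whereas all later slopes are $O(\varepsilon^2)$. So the convex minorant consists of this chord followed by the rescaled minorant of $c'$. □

## B Proofs for real data, sections 4 and 5

### B.1 Proof of Lemma 4

Put $b:=A^{\mathrm T}d$ and $m_S:=m+|S|$. By (6),
$$f(S):=\|\Pi_Sd\|^2=\sum_{i\in S}b_i^2-\frac{(\sum_{i\in S}b_i)^2}{m_S}=\min_{z\in\mathbb R}\Bigl\{mz^2+\sum_{i\in S}(b_i-z)^2\Bigr\}.$$
The minimum is attained at $z_S:=\sum_{i\in S}b_i/m_S$, which satisfies
$$mz_S=\sum_{i\in S}(b_i-z_S).\tag{8}$$
For $j\notin S$ and $T:=S\cup\{j\}$, one has $b_j-z_T=\frac{m_S}{m_T}(b_j-z_S)$ and
$$f(T)-f(S)=\frac{m_S}{m_T}(b_j-z_S)^2=\frac{m_T}{m_S}(b_j-z_T)^2.\tag{9}$$
Call $S$ *optimal* if it maximizes $f(S)-\beta|S|$. These sets are the supports of the solutions of $(\mathcal R_\beta)$.

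Suppose that some step has length at least 3, and let $\beta$ be its critical parameter. Scale $d$ so that $\beta=1$. Choose optimal sets $S,S'$ at the two ends of the step, with $|S'|\ge|S|+3$ and with $K:=S\cap S'$ as large as possible. Then $b_i\ne b_j$ for $i\in S\setminus K$ and $j\in S'\setminus K$, since otherwise exchanging $i$ and $j$ would enlarge $K$.

The function $T\mapsto f(K\cup T)-f(K)$ has the same form as $f$, with $m_K$ and $b_i-z_K$ in place of $m$ and $b_i$. After discarding all indices outside $S\cup S'$, we may therefore assume that $S$ and $S'$ are disjoint. No optimal set has size strictly between $|S|$ and $|S'|$.

*Case 1: $S=\varnothing$.* Put $n:=|S'|\ge3$. Then $f(S')=n$, while $f(T)<|T|$ for $|T|\in\{1,2\}$. Let $b^-$ and $b^+$ be the smallest and largest of the $b_i$. Changing $b$ into $-b$ if necessary, assume $b^+\ge|b^-|$. Then $b^+>0$.

Choose an interval $[e-h,e+h]$ that contains all the $b_i$, has right endpoint $b^+$, and obeys $0\le me\le h/2$. We take $[b^-,b^+]$ if it qualifies. Otherwise we move its left endpoint towards $-b^+$ until $me=h/2$.

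If $\ell$ values $b_i$ all lie at the endpoints, with $\Delta$ more on the right than on the left, their value of $f$ is
$$\ell h^2+me^2-\frac{(\Delta h-me)^2}{m+\ell}.\tag{10}$$
As $f(S')$ is convex in $b$, it is at most (10) with $\ell=n$ and some integer $\Delta$. Since $|\Delta h-me|\ge me$ for every integer $\Delta$,
$$1=\frac{f(S')}{n}\le h^2+\frac{me^2}{m+n}.$$
If the interval is $[b^-,b^+]$, the pair of extreme points has $f/2=h^2+me^2/(m+2)\ge1$, by (10). Otherwise $me=h/2$, and the single point $b^+$ has $f=h^2+me^2/(m+1)\ge1$. Both contradict $f(T)<|T|$.

*Case 2: $S\ne\varnothing$.* Now $|S'|\ge4$. If $T$ is optimal, $i\in T$ and $j\notin T$, then exchanging $i$ and $j$ in (9) gives
$$|b_i-z_{T\setminus\{i\}}|\ge|b_j-z_{T\setminus\{i\}}|.\tag{11}$$
Hence no value of $S$ lies strictly between two values of $S'$, and conversely. The two sets share no value, so after a change of sign we have $b_i<b_j$ for all $i\in S$ and $j\in S'$.

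For such $i$ and $j$, (11) gives $z_{S'\setminus\{j\}}\le(b_i+b_j)/2<b_j$, and so $b_j>z_{S'}$. In the same way $b_i<z_S$.

Neither removing $j$ from $S'$ nor adding $j$ to $S$ improves the objective. By (9),
$$b_j-z_{S'}\ge\sqrt{1-1/m_{S'}}>\tfrac34,\qquad b_j-z_S\le\sqrt{1+1/m_S}.$$
Subtracting gives
$$z_{S'}-z_S\le\frac1{2m_S}+\frac1{m_{S'}}<\frac3{2m}.$$
On the other hand, (8) gives $mz_{S'}>3$ and $mz_S<0$. This is a contradiction. □

### B.2 Proof of Lemma 5

The first bound follows by the maximum principle argument used for weighted polynomials [12]. Put $\alpha:=(N-t)/(N+t)$ and $x(\zeta):=\frac{\sqrt\alpha}{1-\alpha}(\zeta+\zeta^{-1})$. Then
$$1+x(\zeta)^2=\frac{(1+\alpha\zeta^2)(1+\alpha\zeta^{-2})}{(1-\alpha)^2}.$$
The function
$$H(\zeta):=(1-\alpha)^N\zeta^{-k}(1+\alpha\zeta^{-2})^{-N}Q(x(\zeta))$$
is holomorphic for $|\zeta|\ge1$, including at infinity. On the unit circle $x$ is real and $|H|=|Q(x)|(1+x^2)^{-N/2}\le1$. Hence $|H|\le1$ for $|\zeta|\ge1$.

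For real $\zeta>1$, with $y:=\zeta^2$ and $\cot\theta=x(\zeta)$, we obtain
$$p(\theta)^2\le\varphi(y):=y^k\Bigl(\frac{1+\alpha/y}{1+\alpha y}\Bigr)^N .$$
Here $\varphi(1)=1$ and
$$\frac{y\varphi'(y)}{\varphi(y)}=-t+\frac{N(1-\alpha^2)}{1+\alpha^2+\alpha(y+1/y)}<0\qquad(y>1).$$
So $\cot\theta_0\le x(1)$, which means $\sin\theta_0\ge t/N$.

Put $s:=\sin^2\frac\pi{2N}$. For $t\ge3$ the second bound follows from the first, since $t^2/N^2\ge3t/N^2>ts$.

For $t=1$ let $C(\theta):=\sin N\theta$. For $t=2$ let $C(\theta):=T_N(\cos\frac\pi{2N}\cos\theta)$, where $T_N$ is the Chebyshev polynomial. In both cases $C$ is a homogeneous polynomial of degree $N$ in $(\cos\theta,\sin\theta)$ that vanishes to order $t$ at $0$. Thus $C=\sin^N\theta\;Q_0(\cot\theta)$ with $\deg Q_0\le k$.

The function $C$ takes the values $\pm1$ alternately at $k+1$ points $\theta_1<\dots<\theta_{k+1}$ of $(0,\pi)$, and $|C|<1$ on $(0,\theta_1)$. At the nodes $\cot\theta_j$ we have $|Q|\le|Q_0|$. To the right of all the nodes, the Lagrange basis polynomials alternate in sign, as do the values of $Q_0$ at the nodes. Hence $|Q|\le|Q_0|$ there too, and $\theta_0\ge\theta_1$.

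For $t=1$ we have $\theta_1=\frac\pi{2N}$. For $t=2$ we have $\cos\theta_1=\cos\frac\pi N/\cos\frac\pi{2N}$, so that
$$\sin^2\theta_1=\frac{s(3-4s)}{1-s}\ge2s,$$
because $s\le1/2$. □

## C Proof for underdetermined matrices, section 6

**Proof of Lemma 6.** Let $u$ solve $(\mathcal C_k)$, with support $S$. Put $h:=u^{\mathrm o}-u\ne0$, $r:=Ah$ and $\eta:=2(|\sigma|-1)\mu<1/2$. The vector $h$ is supported in $\sigma\cup S$, which has at most $2|\sigma|-1$ elements. Therefore
$$|\langle r,a_l\rangle-h_l|\le\eta\|h\|_\infty\qquad(l\in\sigma\cup S).$$
For $l\in S$ we have $\langle r,a_l\rangle=0$, so $|h_l|\le\eta\|h\|_\infty$. Hence $\|h\|_\infty=|h_i|$ for some $i\in\sigma\setminus S$.

Suppose that $j\in S\setminus\sigma$. Setting $u_j$ to zero raises the squared error by $|h_j|^2\le\eta^2\|h\|_\infty^2$. The new residual is $Ah'$, where $h'$ is $h$ with entry $j$ set to zero, and
$$|\langle Ah',a_i\rangle|\ge(1-\eta)\|h\|_\infty .$$
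Using column $i$ then lowers the squared error by at least $(1-\eta)^2\|h\|_\infty^2$. Since $1-\eta>\eta$, the result is a better vector with at most $k$ nonzero entries, a contradiction. □
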